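\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\CK}{\mathcal C_K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Stochastic Convex Optimization Without Global Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the oracle complexity of stochastic convex optimization when smoothness and strong convexity hold only in a ball around the minimizer and the noise is controlled only at the minimizer. Elsewhere the losses are arbitrary differentiable convex functions. The answer depends on the number $K$ of gradients that may be evaluated on one sample. We give it for every $K$, and one explicit variant of SGD attains it. Adaptive reuse of samples makes the cost of the missing regularity additive, while with bounded $K$ this cost multiplies the noise level and the condition number. Step-sizes chosen before seeing the current sample admit no such guarantee: on Gaussian Poisson regression they all need exponential time.
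\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\E[f_\xi(x)],
\end{equation}
where each loss $f_\xi:\R^d\to\R$ is convex and differentiable, and $\E|f_\xi(x)|<\infty$ for all $x$. Throughout, $f$ has a minimizer $x^\star$, with value $f^\star$, and $\E\norm{\nabla f_\xi(x^\star)}^2\le\sigma^2<\infty$. Our rates use one further assumption.

\begin{assumption}\label{ass:local}
We have $\norm{x_0-x^\star}\le D$. On the closed ball $\mathbb B(x^\star,r)$, each $\nabla f_\xi$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex.
\end{assumption}

Outside this ball the gradients can grow at any speed and can have infinite variance. We write
\[
\kappa=\frac L\mu,\qquad S=\frac{\sigma^2}{\mu^2r^2}.
\]

\subsection{Main contributions}

The adaptive gradient descent of Malitsky and Mishchenko \cite{MM} needs neither global smoothness nor tuning. Aujol, Bigot and Castera \cite{ABC} set out to obtain the same two properties with stochastic gradients. Their method, AdaSGD, queries each sample twice, and its step-size is \emph{unbiased}, that is, conditionally independent of the current sample. Its analysis still needs globally Lipschitz gradients or bounded iterates. This raises three questions. What is achievable from local regularity alone? Are two queries per sample enough? Can the step-size be unbiased?

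An algorithm may draw independent samples $\xi$, which it sees only through \emph{queries} $x\mapsto(f_\xi(x),\nabla f_\xi(x))$. Fix $K\in\{1,2,\dots,\infty\}$ and allow at most $K$ queries to each sample. Let $T_K^\star$ be the smallest total number of queries with which, in every dimension, some randomized algorithm returns $\hat x$ satisfying $\PP(f(\hat x)-f^\star\le\varepsilon)\ge3/4$ on all the problems above.

\begin{theorem}\label{thm:main}
Let $\kappa\ge4$, $D\ge8r$ and $0<\varepsilon\le\mu r^2/\log_2^3(D/r)$. Under Assumption~\ref{ass:local}, for every $K$, the complexity $T_K^\star$ is within universal constant factors of
\begin{equation}\label{eq:complexity}
\CK=\frac{D^2}{r^2}\Big(1+\frac{\kappa+S}{K}\Big)+\kappa\frac Dr+\kappa\log\frac{\mu r^2}{\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}.
\end{equation}
\end{theorem}

The last two terms are those of SGD on globally smooth and strongly convex problems \cite{Gower}. The others are the exact price of giving up global regularity. They involve neither $\varepsilon$, nor $f(x_0)-f^\star$, nor any bound on the losses outside the ball.

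Two queries per sample are not enough for the best rate. For instance, take $\kappa=4$, $S=D^2/r^2$ and the largest allowed $\varepsilon$. Then $T_2^\star$ is of order $S^2$, while $T_\infty^\star$ is of order $S\log^3S$.

The third question has a negative answer too. On Poisson regression with Gaussian covariates, SGD with \emph{any} unbiased step-sizes needs $e^{\Omega(D^2)}$ iterations, even if the step-sizes are chosen with full knowledge of the problem. Our method needs polynomially many queries (Theorem~\ref{thm:poisson}).

\subsection{SGD with Sample Reuse}

Let $(\xi_k)$ be independent copies of $\xi$, and let $\mathcal F_{k-1}$ contain everything observed before $\xi_k$ is drawn. Algorithm~\ref{algo} uses $\mathcal F_{k-1}$-measurable step-sizes $\lambda_k>0$ and radii $\rho_k>0$, with the convention $\rho_k/0=\infty$.

\begin{algorithm}[h]
\caption{SGD with sample reuse\label{algo}}
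\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State Draw $\xi_k$. Set $y_0=x_k$, $W_0=3$, $j=0$
\While{$W_j<4$ and $j<K$}
\State $v_j=4\lambda_k\nabla f_{\xi_k}(y_j)+y_j-x_k$
\State $w_j=\min\{4-W_j,\ \rho_k/\norm{v_j}\}$ and $W_{j+1}=W_j+w_j$
\State $y_{j+1}=y_j-(w_j/W_{j+1})\,v_j$, then $j\leftarrow j+1$
\EndWhile
\State $N_k=j$ and $x_{k+1}=y_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Iteration $k$ costs $N_k$ queries. By induction on $j$,
\begin{equation}\label{eq:average}
y_j=x_k-\frac{4\lambda_k}{W_j}\sum_{i<j}w_i\nabla f_{\xi_k}(y_i).
\end{equation}
If $4\lambda_k\norm{\nabla f_{\xi_k}(x_k)}\le\rho_k$, the iteration is an ordinary SGD step. Otherwise the sample is processed through short moves. If these reach $W_j=4$, the weights add up to one, so a steep sample receives the same total step-size as any other. For $K=1$ the method is a form of clipped SGD.

\subsection{Dependence on the Parameters}

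For $K=\infty$, convergence needs no tuning. With the usual decay and any initial step-size, the iterates converge almost surely on every problem \eqref{eq:problem}, without Assumption~\ref{ass:local} (Theorem~\ref{thm:as}). The schedule that attains \eqref{eq:complexity} uses the constants of the problem. A grid search removes this requirement at a polylogarithmic cost (Proposition~\ref{prop:free}).

\subsection{Related work}

\noindent\textbf{Regularity at the minimizer.}
With exact gradients, the normalized subgradient method has a rate that depends only on the growth of $f$ near $x^\star$ \cite[Section 3.2]{Nesterov}. Inequality \eqref{eq:geometry} below is the idea behind that result. Grimmer \cite{Grimmer} develops it and treats stochastic gradients under a global quadratic bound on their second moment.

\smallskip\noindent\textbf{Weaker global assumptions.}
Recent work allows the variance to grow with the distance \cite{AMW}, assumes generalized smoothness \cite{DGLL,Everest}, or bounds the gradients by an affine function of the optimality gap \cite{Kovalev}. These conditions still constrain the problem far from $x^\star$, and their constants enter the rates. Kovalev \cite{Kovalev} also separates a clipped method from SGD and AdaGrad. Theorem~\ref{thm:poisson} covers all unbiased rules on one fixed problem. We know of no earlier matching bounds under Assumption~\ref{ass:local}, for any $K$.

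\smallskip\noindent\textbf{Stable updates.}
Asi and Duchi \cite{AD} prove that stochastic proximal methods are stable when the variance is finite at $x^\star$, and we linearize the losses at $x^\star$ as they do. Their bound on the inner iterations grows with the gradient at the current point. Inexact proximal steps are analyzed in \cite{TMCR} under global generalized smoothness or similarity. Splitting the weight of a sample into small updates goes back at least to \cite{KL}, and damping large stochastic gradients is studied in \cite{ES}. We charge the inner steps to the decrease of $\norm{x_k-x^\star}^2$, as in the perceptron mistake bound, and never solve a proximal subproblem to a prescribed accuracy.

\smallskip\noindent\textbf{Lower bounds and unknown constants.}
Our hard instances start from the maximum of linear forms of Nemirovski and Yudin \cite{NY}, with random directions as in \cite{WS17} and local smoothing in the spirit of \cite{GN}. Rare informative samples appear in \cite{WS21}. The additional step here is to hide a well-conditioned problem behind this maximum. Attia and Koren \cite{AK} analyze grid search with validation when the noise in function values is uniformly bounded. No such bound is available in our setting.

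\subsection{Organisation of the paper}

Section~\ref{sec:design} proves a Lyapunov inequality that controls both progress and cost. Section~\ref{sec:conv} states its consequences and Section~\ref{sec:lower} the lower bounds. The remaining proofs are in the appendix.

\section{Design of the Method}\label{sec:design}

In this section and in Appendix~\ref{app:upper} we translate the problem so that $x^\star=0$. Put
\[
s_\xi=\nabla f_\xi(0),\qquad h_\xi(x)=f_\xi(x)-f_\xi(0)-\inner{s_\xi}{x}\ge0,\qquad\Delta=f-f^\star.
\]
Convexity justifies differentiation under the expectation, so $\E s_\xi=0$ and $\E h_\xi=\Delta$. We use the growth modulus and the Moreau envelope of $h_\xi$:
\[
\omega_\xi(a)=\max_{\norm u\le a}h_\xi(u),\qquad
h_\xi^\gamma(x)=\min_y\Big\{h_\xi(y)+\frac{\norm{y-x}^2}{2\gamma}\Big\}.
\]

\subsection{Previous Results}

The Lyapunov inequality of \cite{ABC} has an error term of order $\lambda_k^2\norm{\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_{k-1}}(x_k)}^2$. It is evaluated at $x_k$, where we have no control. The deterministic theory offers a different way to treat large gradients. Let $p=\nabla h_\xi(y)$. Maximizing both sides of $h_\xi(u)\ge h_\xi(y)+\inner p{u-y}$ over $\norm u\le a$ gives
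\begin{equation}\label{eq:geometry}
\inner py\ge h_\xi(y)+a\norm p-\omega_\xi(a)\qquad(a\ge0).
\end{equation}
A short move against a large gradient therefore approaches $x^\star$. However, shortening the move changes the weight of $s_\xi$ and biases the method. The inner loop restores that weight.

\subsection{Processing one sample}

Fix an iteration. Drop the indices $k$ and $\xi_k$, and write $x^+=x_{k+1}$. Set
\[
Q_j=\norm{y_j}^2-\norm x^2,\quad e_j=\norm{y_j-x},\quad a_j=\min\{\rho,\norm{v_j}\},\quad p_j=\nabla h(y_j),\quad\beta=4\lambda\norm s.
\]
Expanding $\norm{y_{j+1}}^2$ and using $2\inner{y_j-x}{y_j}=e_j^2+Q_j$, we get the identity
\begin{equation}\label{eq:identity}
W_{j+1}Q_{j+1}-W_jQ_j=-w_j\big(8\lambda\inner{s+p_j}{y_j}+e_j^2\big)+\frac{w_j^2\norm{v_j}^2}{W_{j+1}}.
\end{equation}
Since $w_j\norm{v_j}\le a_j$, the last term is at most $w_ja_j\norm{v_j}/3$.

\subsubsection{Bounding the inner product}

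We have $4\lambda\norm{p_j}\ge\norm{v_j}-\beta-e_j$. Thus \eqref{eq:geometry} with $a=a_j$ yields
\[
8\lambda\inner{s+p_j}{y_j}\ge8\lambda\inner sx-2\beta e_j+8\lambda h(y_j)+2a_j(\norm{v_j}-\beta-e_j)-8\lambda\omega(a_j).
\]

\subsubsection{Absorbing the cross terms}

Young's inequality gives
\[
2a_je_j\le\tfrac54a_j^2+\tfrac45e_j^2,\qquad
2\beta e_j\le10\beta^2+\tfrac1{10}e_j^2,\qquad
2a_j\beta\le12\beta^2+\tfrac1{12}a_j^2.
\]
Since $a_j\le\norm{v_j}$, we also have $\frac43a_j^2-\frac53a_j\norm{v_j}\le-\frac16a_j^2-\frac16a_j\norm{v_j}$. Finally, $8\lambda h(y_j)+e_j^2/10\ge8\lambda h^{40\lambda}(x)$. Define
\[
\zeta=\max_{0\le a\le\rho}\Big\{\omega(a)-\frac{a^2}{48\lambda}\Big\}\in[0,\omega(\rho)].
\]
Inserting these bounds in \eqref{eq:identity}, we obtain
\begin{equation}\label{eq:inner}
W_{j+1}Q_{j+1}-W_jQ_j\le w_j\Big(-8\lambda\inner sx-8\lambda h^{40\lambda}(x)+352\lambda^2\norm s^2+8\lambda\zeta\Big)-\tfrac16w_ja_j\norm{v_j}.
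\end{equation}
The bracket does not depend on $j$. The term $y_j-x_k$ in the algorithm was included for this purpose: it produces $-e_j^2$, which pays for replacing $y_j$ by $x$.

\begin{proposition}\label{prop:path}
The inner loop terminates, also when $K=\infty$. Let $\theta=4(W_N-3)/W_N\in(0,1]$. Set $N'=N-1$ if $\theta=1$, and $N'=N=K$ otherwise. Then
\begin{equation}\label{eq:path}
\norm{x^+}^2+\frac{\rho^2}{24}N'\le\norm x^2-2\lambda\theta\big(\inner sx+h^{40\lambda}(x)\big)+88\lambda^2\norm s^2+2\lambda\zeta.
\end{equation}
\end{proposition}

\begin{proof}
First let $K<\infty$. There are $N'$ indices with $W_{j+1}<4$, and each satisfies $w_j\norm{v_j}=a_j=\rho$. Sum \eqref{eq:inner}, use $Q_0=0$ and divide by $W_N\le4$. The right-hand side of \eqref{eq:path} is bounded above independently of $K$. Hence $\theta=1$ for large $K$, which settles the case $K=\infty$.
\end{proof}

\subsection{Decay of the Lyapunov sequence in Expectation}

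For $x\in\R^d$, let $t=\min\{1,\rho/\norm x\}$ and define $\tilde h_\xi(x)=h_\xi(tx)/t$ and $\tilde\Delta(x)=\Delta(tx)/t$. These functions depend only on the losses in $\mathbb B(0,\rho)$.

\begin{proposition}\label{prop:lyap}
Under Assumption~\ref{ass:local}, let $\rho\le r/2$, $B\ge\max\{\rho,\norm x\}$ and
\begin{equation}\label{eq:stepcond}
\frac1\lambda\ge\max\Big\{80L,\ \frac{48LB}{K\rho},\ \frac{384\sigma^2B}{K\mu\rho^3}\Big\}.
\end{equation}
Then $\tilde\Delta(x)\ge\frac{\mu\rho}{2B}\norm x^2$ and, in expectation over the sample,
\begin{equation}\label{eq:lyap}
\E\Big[\norm{x^+}^2+\frac{\rho^2}{48}(N-1)\Big]\le\norm x^2-\frac\lambda2\tilde\Delta(x)+88\lambda^2\sigma^2.
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from $\tilde\Delta(x)\ge\mu t\norm x^2/2$ and $t\ge\rho/B$. Since $\omega(a)\le La^2/2$ for $a\le\rho$, we have $\zeta=0$.

If $\norm u\le\rho$, then $u-\nabla h(u)/L\in\mathbb B(0,r)$. The descent lemma and $h\ge0$ give $\norm{\nabla h(u)}^2\le2Lh(u)$, so by convexity
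\[
h^{40\lambda}(u)\ge h(u)-20\lambda\norm{\nabla h(u)}^2\ge h(u)/2.
\]
The envelope is convex and vanishes at $0$. Hence $h^{40\lambda}(x)\ge h^{40\lambda}(tx)/t\ge\tilde h(x)/2$, and \eqref{eq:path} implies
\[
\norm{x^+}^2+\frac{\rho^2}{24}N'\le\norm x^2-2\lambda\inner sx-\lambda\tilde h(x)+88\lambda^2\norm s^2+\one_{\{\theta<1\}}\big(\lambda\tilde h(x)+2\lambda\norm s\norm x\big).
\]
When $\theta<1$ we have $N'=K<\infty$, and
\[
\lambda\tilde h(x)\le\frac{\lambda L\rho B}2\le\frac{K\rho^2}{96},\qquad
2\lambda\norm s\norm x\le\frac{K\rho^2}{96}+\frac{96\lambda^2\norm s^2\norm x^2}{K\rho^2}.
\]
The two terms $K\rho^2/96$ use half of $\rho^2N'/24$. It remains to take expectations and to note that $96\lambda^2\sigma^2\norm x^2/(K\rho^2)\le\lambda\tilde\Delta(x)/2$, by \eqref{eq:stepcond} and the first claim.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

The results of this section are proved in Appendix~\ref{app:upper}.

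\subsection{Almost sure convergence}

The first result does not use Assumption~\ref{ass:local}.

\begin{theorem}\label{thm:as}
Run Algorithm~\ref{algo} on \eqref{eq:problem} with $K=\infty$ and $\rho_k\le1$. Suppose that $\sum_k\lambda_k=\infty$ and $\sum_k(\lambda_k^2+\lambda_k\rho_k)<\infty$ almost surely. Then $(x_k)$ converges almost surely to a minimizer of $f$. If also $\lambda_k/\rho_k\to0$, then $\frac1n\sum_{k<n}N_k\to1$ almost surely.
\end{theorem}

One may take $\rho_k=(k+1)^{-1/2}$ and $\lambda_k=\lambda_0(k+1)^{-1/2-\delta}$, for any $\lambda_0>0$ and $\delta\in(0,1/2]$.

\subsection{Optimal convergence rates}

Fix $\rho_k=\rho=r/2$ and divide the iterations into consecutive stages $i=0,1,\ldots$ of lengths $n_i$. Stage $i$ uses the constant step-size $\lambda^{(i)}$, where
\begin{equation}\label{eq:schedule}
R_i=2^{-i}D,\qquad B_i=\max\{\rho,\ 5(i+1)R_i\},\qquad\lambda^{(i)}=\frac{12B_i}{\mu\rho n_i}.
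\end{equation}
Let $\bar x_i$ be the average of the $x_k$ over the iterations $k$ of stage $i$. Let $m$ be the first index with $B_m=\rho$ and $3\mu R_m^2\le\varepsilon$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Under Assumption~\ref{ass:local}, let $D\ge8r$, $\varepsilon\le\mu r^2/4$ and
\[
n_i\ge n_i^\star:=\Big\lceil C_0\Big(\kappa\frac{B_i}\rho+\frac{\kappa+S}K\,\frac{B_i^2}{\rho^2}+S\frac{B_i^2}{R_i^2}\Big)\Big\rceil\qquad(0\le i\le m).
\]
With probability at least $3/4$, we have $f(\bar x_m)-f^\star\le\varepsilon$, and stages $0,\dots,m$ use at most $\sum_{i\le m}n_i+864D^2/\rho^2$ queries. Moreover,
\[
\sum_{i\le m}n_i^\star=O\big(\CK+S\log^3(D/r)\big).
\]
\end{theorem}

For $\varepsilon$ as in Theorem~\ref{thm:main}, we have $S\log_2^3(D/r)\le\sigma^2/(\mu\varepsilon)$. Taking $n_i=n_i^\star$ and stopping at the stated budget therefore proves the upper bound of that theorem. No function values are used.

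\subsection{Unknown constants}

As in \cite{AK}, we now give the algorithm only a crude range for the constants.

\begin{proposition}\label{prop:free}
Let $K\ge2$. There are a universal constant $C_1$ and an algorithm with inputs $x_0$, integers $n,M\ge1$ and $\delta\in(0,1/2)$, which makes $n\cdot\mathrm{poly}(M,\log(1/\delta))$ queries and has the following property. In the setting of Theorem~\ref{thm:main}, if $D,r,\mu,\varepsilon\in[2^{-M},2^M]$ and $n\ge C_1\CK$, then its output satisfies $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1-\delta$.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

\subsection{All algorithms}

The next result, proved in Appendix~\ref{app:lower}, completes Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge4$, $D\ge8r$ and $\varepsilon\le\mu r^2/4$. Then $T_K^\star\ge c\,\CK$ for a universal $c>0$, even if the losses are required to be $C^\infty$ and bounded below.
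\end{theorem}

The term involving $K$ has a simple origin. Assumption~\ref{ass:local} allows all the accessible information on $x^\star$ to be carried by a fraction of order $1/(\kappa+S)$ of the samples. Extracting it takes about $D^2/r^2$ queries to those samples. An algorithm that must discard a sample after $K$ queries has to wait for a new one about $D^2/(Kr^2)$ times.

\subsection{Unbiased step-sizes}

Poisson regression is the example used in \cite{ABC} of a problem that is smooth only locally. We take the well-specified model with true parameter $0$:
\begin{equation}\label{eq:poisson}
f_\xi(x)=e^{\inner Ax}-Y\inner Ax,\qquad\xi=(A,Y),\quad A\sim\mathcal N(0,I_d),\quad Y\sim\mathrm{Poisson}(1),
\end{equation}
with $A$ and $Y$ independent. Here $f(x)=e^{\norm x^2/2}$ is $1$-strongly convex on $\R^d$ and $x^\star=0$.

\begin{theorem}\label{thm:poisson}
There are universal constants $\alpha,c,\varrho_0>0$ such that the following holds for \eqref{eq:poisson} in every dimension, with $D=\norm{x_0}\ge8$.
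\begin{enumerate}
\item[(i)] Let $x_{k+1}=x_k-\lambda_k\nabla f_{\xi_k}(x_k)$, where $\lambda_k\ge0$ is independent of $\xi_k$ given $\mathcal F_{k-1}$. For all $\varrho\in[\varrho_0,D]$ and all $T$,
\[
\PP\Big(\min_{k\le T}\norm{x_k}\le\varrho\Big)\le\Big(\frac\varrho D\Big)^\alpha+Te^{-c\varrho^2}.
\]
\item[(ii)] For every $K$, Algorithm~\ref{algo} with a schedule \eqref{eq:schedule} returns a point of the unit ball with probability at least $2/3$ after $O(d(d+\log D)^2D^2)$ queries.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poisson}. For large $D$, the choice $\varrho=4^{-1/\alpha}D$ shows that $e^{\Omega(D^2)}$ iterations are needed to reach the unit ball with probability $1/2$. With one sample per iteration, part (i) applies to all deterministic schedules, to the three variants of AdaSGD and to the unbiased method of \cite{MM}.

\section{Conclusion}

For convex losses, regularity near the minimizer is enough for a non-asymptotic theory, and \eqref{eq:complexity} gives the resulting complexity. Querying a sample again, which AdaSGD does to estimate curvature, reduces this complexity by an amount that we determined exactly. Some reaction to the current sample is necessary.

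Several questions remain. For $\varepsilon$ between $\mu r^2/\log_2^3(D/r)$ and $\mu r^2/4$, our bounds differ by the additive term $S\log^3(D/r)$. Theorem~\ref{thm:lower} uses high dimension. Proposition~\ref{prop:free} relies on a grid search with a large overhead, and we do not have a single self-tuning run that attains \eqref{eq:complexity}.

\appendix

\section{Missing Proofs of the Convergence Results}\label{app:upper}

\subsection{Almost sure convergence}

We use the following form of the Robbins--Siegmund theorem \cite{RS}. Let $V_k,U_k,b_k$ be finite, nonnegative and $\mathcal F_{k-1}$-measurable, with $\E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-U_k+b_k$ and $\sum b_k<\infty$ almost surely. Then, almost surely, $V_k$ converges and $\sum U_k<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
The variable $\omega_\xi(a)$ is integrable, being at most the sum of $h_\xi$ over the vertices of $[-a,a]^d$. Convexity gives $\omega_\xi(\rho_k)\le\rho_k\omega_\xi(1)$. Take conditional expectations in \eqref{eq:path}, where $\theta=1$, and apply the Robbins--Siegmund theorem with $b_k=88\lambda_k^2\sigma^2+2\lambda_k\rho_k\E\omega_\xi(1)$. Let $H=\E h_\xi^1$. Since $40\lambda_k\le1$ eventually, we find that $\norm{x_k}$ converges and $\sum\lambda_kH(x_k)<\infty$.

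The function $H$ is finite and convex, hence continuous. Thus $(x_k)$ has a cluster point $z$ with $H(z)=0$. This forces $h_\xi(z)=0$ for almost every $\xi$, so $z$ minimizes $f$.

Conversely, any minimizer $z$ of $f$ satisfies $h_\xi(z)=0$ almost surely. It then minimizes $h_\xi$, so $\nabla f_\xi(z)=s_\xi$, and $z$ can play the role of $x^\star$ above. Using a countable dense set of minimizers, we see that almost surely $\norm{x_k-z}$ converges for every minimizer $z$. Applied to the cluster point, this proves convergence.

We turn to the cost. The same theorem, applied to partial sums, shows that $\sum_k(\lambda_k^2\norm{s_{\xi_k}}^2+\lambda_k\omega_{\xi_k}(\rho_k))<\infty$. Inequality \eqref{eq:path} with $K=j$ bounds $\norm{y_j}$. Hence, almost surely, all inner iterates lie in $\mathbb B(0,B)$ for some random integer $B$. On that ball, convexity gives $\norm{\nabla f_\xi}\le G_\xi(B):=\norm{s_\xi}+\omega_\xi(B+1)$. By \eqref{eq:average}, $\norm{v_j}\le6\lambda_kG_{\xi_k}(B)$, so
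\[
(N_k-1)\rho_k\le\sum_jw_j\norm{v_j}\le6\lambda_kG_{\xi_k}(B).
\]
The strong law of large numbers holds for $G_\xi(B)$ simultaneously for all integers $B$. Since $\lambda_k/\rho_k\to0$, the claim follows.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For large $C_0$, the step-size $\lambda^{(i)}$ satisfies \eqref{eq:stepcond} with $B=B_i$, and
\[
n_i\ge3,\qquad88(\lambda^{(i)})^2\sigma^2\le\frac{R_i^2}{8n_i}.
\]
Let stage $i$ consist of the iterations $k_i\le k<k_{i+1}$. Let $\nu$ be the first $k$ such that $\norm{x_k}$ exceeds the threshold $B_i$ of its stage, and put $u_k=\E[\norm{x_k}^2\one_{\{\nu\ge k\}}]$. The event $\{\nu>k\}$ belongs to $\mathcal F_{k-1}$, and Proposition~\ref{prop:lyap} applies on it. For $k$ in stage $i\le m$, we obtain both
\begin{equation}\label{eq:contract}
u_{k+1}\le\Big(1-\frac3{n_i}\Big)u_k+\frac{R_i^2}{8n_i}
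\end{equation}
and
\begin{equation}\label{eq:budget}
B_i^2\,\PP(\nu=k)+\E\Big[\one_{\{\nu>k\}}\Big(\frac{\lambda^{(i)}}2\tilde\Delta(x_k)+\frac{\rho^2}{48}(N_k-1)\Big)\Big]\le u_k-u_{k+1}+\frac{R_i^2}{8n_i}.
\end{equation}
Since $e^{-3}\le1/8$, induction with \eqref{eq:contract} gives $u_{k_i}\le R_i^2$. The left-hand side of \eqref{eq:budget}, summed over stage $i$, is therefore at most $\frac98R_i^2$. Let $\mathcal E=\{\nu\ge k_{m+1}\}$. The three terms give
\begin{gather*}
\PP(\mathcal E^c)\le\frac98\sum_{i\ge0}\frac1{25(i+1)^2}<\frac1{12},\qquad
\E\Big[\one_{\mathcal E}\sum_{k<k_{m+1}}(N_k-1)\Big]\le\frac{72D^2}{\rho^2},\\
\E[\one_{\mathcal E}\Delta(\bar x_m)]\le\frac3{16}\mu R_m^2\le\frac\varepsilon{16}.
\end{gather*}
The last line uses Jensen's inequality and the fact that $\tilde\Delta(x_k)=\Delta(x_k)$ in stage $m$ on $\mathcal E$. Two applications of Markov's inequality prove the first assertion.

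For the second, let $I=O(\log(D/r))$ be the first index with $B_I=\rho$. Then $B_i=\rho$ for all $i\ge I$. We have $\sum_{i<I}B_i=O(D)$, $\sum_{i<I}B_i^2=O(D^2)$ and $\sum_{i<I}B_i^2/R_i^2\le25I^3$. For $i\ge I$ we have $R_i\le\rho$, so
\[
\sum_{i=I}^mn_i^\star=O\Big(\kappa(m-I+1)+\frac{\sigma^2}{\mu^2R_m^2}\Big).
\]
If $m=I$, then $R_m>\rho/(10I)$. If $m>I$, then $R_m^2>\varepsilon/(12\mu)$ and $2^{m-I}\le r\sqrt{\mu/\varepsilon}$. In both cases the total is $O(\CK+SI^3)$.
\end{proof}

\subsection{Unknown constants}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Put $\varepsilon'=\varepsilon/512$. When $n_i=n$ for all $i$, the schedule \eqref{eq:schedule} depends only on $(D,r,\mu)$. For each triple of powers of two in $[2^{-M},2^M]$, make $\lceil\log(2/\delta)\rceil$ independent runs of $3M+9$ stages. Stop each run after at most $2(3M+9)n$ queries. Let $\mathcal X$ consist of $x_0$ and the averages of all completed stages.

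Rounding $D$ up and $r,\mu$ down preserves Assumption~\ref{ass:local}. For this triple and accuracy $\varepsilon'$, we have $m\le3M+8$ and $n_i^\star=O(\CK)$ for $i\le m$. If $C_1$ is large, Theorem~\ref{thm:upper} shows that, with probability at least $1-\delta/2$, some $z\in\mathcal X$ has $\Delta(z)\le\varepsilon'$. Condition on $\mathcal X$ and fix such a $z$. It lies in $\mathbb B(0,r)$.

Let $\hat f,\hat h,\hat s$ denote averages over $n$ fresh samples. We claim that, for each fixed $y$, with probability at least $3/4$,
\begin{equation}\label{eq:test}
\hat f(y)-\hat f(z)\ge\tfrac14\min\{\Delta(y),\mu r^2/2\}-16\varepsilon'.
\end{equation}
Let $y'$ be the projection of $y$ on $\mathbb B(0,r)$. Since $0\le h_\xi(y')\le\kappa\Delta(y')$, the variance of $h_\xi(y')$ is at most $\kappa\Delta(y')^2$. By the inequalities of Chebyshev and Markov, for large $C_1$ each of the events
\[
\hat h(y')\ge\Delta(y')/2,\qquad\hat h(z)\le12\varepsilon',\qquad\norm{\hat s}^2\le\mu\varepsilon'
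\]
has probability at least $11/12$. On their intersection, $|\inner{\hat s}u|\le\sqrt{2\varepsilon'\Delta(u)}$ for $\norm u\le r$. Therefore
\[
\hat f(z)-\hat f(0)\le14\varepsilon',\qquad\hat f(y')-\hat f(0)\ge\Delta(y')/4-2\varepsilon'.
\]
If $y\ne y'$, then $\Delta(y')\ge\mu r^2/2$. In that case $\hat f(y')\ge\hat f(0)$, and convexity gives $\hat f(y)\ge\hat f(y')$. This proves \eqref{eq:test}.

For each pair $\{x,y\}\subset\mathcal X$, let $q(x,y)=-q(y,x)$ be the median of $\hat f(x)-\hat f(y)$ over an odd number of fresh batches, of order $\log(|\mathcal X|/\delta)$. Each of these samples is queried twice. Set $q(x,x)=0$, and output a point $\hat x\in\mathcal X$ minimizing $\max_yq(\hat x,y)$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, the lower bound \eqref{eq:test} holds for $q(y,z)$ for all $y\in\mathcal X$. Then $q(\hat x,z)\le\max_yq(z,y)\le16\varepsilon'$. Taking $y=\hat x$ gives $\min\{\Delta(\hat x),\mu r^2/2\}\le128\varepsilon'=\varepsilon/4$, and hence $\Delta(\hat x)\le\varepsilon$.
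\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $x_0=0$, and consider an algorithm that succeeds with probability $3/4$ using $T$ queries. Number the samples in order of first use, so that only $\xi_1,\dots,\xi_T$ can be queried.

\subsection{The two classical terms}

Let $d=1$ and $f_\xi(x)=\frac\mu2(x-\xi)^2$, with $\xi\sim\mathcal N(\pm2\sqrt{\varepsilon/\mu},\sigma^2/\mu^2)$ and $\sigma>0$. An $\varepsilon$-solution identifies the sign, so the two laws of $(\xi_1,\dots,\xi_T)$ are at total variation distance at least $1/2$. Their Kullback--Leibler divergence is $8T\mu\varepsilon/\sigma^2$. Pinsker's inequality gives $T\ge\sigma^2/(16\mu\varepsilon)$.

Next let $f_\xi(x)=\frac L2\sum_{i\le d}\xi^{(i)}(x_i-x_i^\star)^2$, where the $\xi^{(i)}$ are independent Bernoulli variables of mean $1/\kappa$, and $x_i^\star=\pm D/\sqrt d$ with independent uniform signs. Then $f(x)=\frac\mu2\norm{x-x^\star}^2$. The signs of the coordinates missed by $\xi_1,\dots,\xi_T$ are independent of the output. With probability tending to one as $d\to\infty$, we thus have
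\[
f(\hat x)\ge\tfrac\mu8(1-1/\kappa)^TD^2\ge\mu r^2e^{-2T/\kappa}.
\]
Hence $T\ge\frac\kappa2\log(\mu r^2/\varepsilon)$. In particular, $T$ is at least a constant times $\kappa+S$.

\subsection{Hiding the regular region}

Fix an integer $n\ge1024$. Put $J=\lfloor n/1024\rfloor$, $\tau=D/\sqrt n$, $\eta=1/(16n)$ and $G=80\mu rD$. Let $(v_1,\dots,v_n)$ be a uniformly random orthonormal family in $\R^d$, with average $\bar v$. Let $x^\star=-\tau\sum_iv_i$, so that $\norm{x^\star}=D$. Define
\[
F_j(x)=\max_{i\le j}\Big\{\frac{\inner{v_i}x}\tau-i\eta\Big\},\quad F=F_n,\quad
t(x)=\frac{\inner x{x^\star}}{D^2},\quad P(x)=\max_{i\le n}\frac{\inner{v_i-\bar v}x}\tau.
\]
The function $P$ is nonnegative and $1/\tau$-Lipschitz, with $P(x^\star)=0$. Since $t(x)=-\inner{\bar v}x/\tau$, we have $P-t-\frac1{16}\le F\le P-t$. Let
\[
\phi(x)=\begin{cases}\mu\norm{x-x^\star}^2&\text{if }\norm{x-x^\star}\le2r,\\4\mu r(\norm{x-x^\star}-r)&\text{otherwise.}\end{cases}
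\]
This function is convex and $2\mu$-smooth.

We compare two regions. On $\mathcal B=\mathbb B(x^\star,2r)$, the condition $D\ge8r$ gives
\begin{equation}\label{eq:near}
\tfrac34\le t\le\tfrac54,\qquad F\le P-\tfrac34.
\end{equation}
For $j\le J$, let
\[
U_j=\{x:\ \norm x\le4D,\ |\inner{v_i}x|\le\eta\tau/2\text{ for all }i\ge j\}.
\]
On $U_j$, the terms $i>j$ of $F$ are dominated by the term $j$, and $|t|\le4\sqrt{j/n}+\eta/2$. Hence, on $U_j$,
\begin{equation}\label{eq:far}
F=F_j,\qquad|t|\le\tfrac3{16},\qquad F\ge P-\tfrac14\ge-\tfrac14,\qquad\phi\le G/4.
\end{equation}

A sample is \emph{hard} with probability $p$ and \emph{easy} otherwise. We use three constructions.
\begin{enumerate}
\item[(a)] Take $n=\lfloor D^2/(64r^2)\rfloor$ and $p\in\{1,2/\kappa\}$. The hard loss is $p^{-1}\max\{GF,\ \phi-G/2\}$ and the easy loss is $0$.
\item[(b)] Take the same $n$ and $p=(80\mu r/\sigma)^2$, assuming $p\le1/2$. The hard loss is $\frac{1-p}pG\max\{8F+3,\ \frac12-t\}$ and the easy loss is $\max\{0,\ \phi+G(t-\frac12)\}$.
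\item[(c)] Take $n=\lfloor\kappa D/(320r)\rfloor$ and $p=1$. The loss is $\max\{GF,\ \tilde P+\phi-G/2\}$, where $\tilde P$ is the Moreau envelope of $GP$ with parameter $2/L$.
\end{enumerate}
In (a) and (b), $\tau\ge8r$, so $P\le1/4$ and $F\le-1/2$ on $\mathcal B$. In (c), $\tilde P$ is $L/2$-smooth and $0\le GP-\tilde P\le G^2/(L\tau^2)\le G/4$. With \eqref{eq:near} and \eqref{eq:far}, this shows that \emph{each maximum equals its first argument on $U_j$ and its second argument on $\mathcal B$}.

We make two modifications. First, replace each loss $g$ by $\max\{g(x),\Gamma(\norm x-2D)\}$. Since $|g|$ grows at most linearly, uniformly in $d$ and $(v_i)$, we can choose $\Gamma$ independently of them so that the result equals $g$ on $\mathcal B$ and $\Gamma(\norm x-2D)$ for $\norm x\ge3D$. Second, convolve with a smooth radial probability density supported in the ball of radius $\beta=\min\{r,\eta\tau/4\}$. The losses are now convex, $C^\infty$ and bounded below.

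On $\mathbb B(x^\star,r)$, the convolution changes $\phi$ by a constant and preserves affine functions. We check the assumptions there, ignoring additive constants.

In (a), $f=\phi$, the losses are $2\mu/p$-smooth with $2\mu/p\le L$, and their gradients vanish at $x^\star$. In (b), $f=(1-p)\phi$ is $\mu$-strongly convex, the losses are $2\mu$-smooth, and
\[
\E\norm{\nabla f_\xi(x^\star)}^2=\frac{G^2}{D^2}\,\frac{1-p}p\le\sigma^2.
\]
In (c), the loss is $2\mu$-strongly convex and $(L/2+2\mu)$-smooth, with $L/2+2\mu\le L$. The gradient at $x^\star$ of the convolved $\tilde P$ lies in the span of the $v_i-\bar v$ and is fixed by every isometry that permutes the $v_i$. It is therefore zero, and $x^\star$ is the minimizer.

\subsection{Counting the queries}

Consider a simulated run. For $j<J$, answer the $j$-th query to a hard sample using only the first argument of its maximum, with $F_j$ in place of $F$. Answer queries to easy samples using the loss $0$. In both cases apply the same two modifications. Stop if a $J$-th hard query is requested.

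Condition on the random seed and the labels of the samples. Up to and including the choice of its $j$-th hard query, the simulated run depends only on $v_1,\dots,v_{j-1}$. Given these vectors, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. So a point $x$ proposed in this period, as a query or as the output, satisfies $\E[\inner{v_i}x^2\mid v_1,\dots,v_{j-1}]\le\norm x^2/(d-n)$.

By Chebyshev's inequality and a union bound, the following holds with probability $1-o(1)$ as $d\to\infty$. Every point $x$ proposed after exactly $j-1$ hard queries, $j\le J$, satisfies $\norm x\ge3D+\beta$ or $\mathbb B(x,\beta)\subset U_j$. On this event the simulated answers are the true ones. If the run then ends with fewer than $J$ hard queries, its output is outside $\mathbb B(x^\star,r)$ by \eqref{eq:near} and \eqref{eq:far}. Its gap is thus at least $\mu r^2/2>\varepsilon$.

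For $p=1$, this gives $T\ge J$. For $K<\infty$, making $J$ hard queries requires at least $J/K$ hard samples among $\xi_1,\dots,\xi_T$. This has probability at most $KpT/J$, so $T\ge J/(2Kp)$. Up to universal constants, (a) gives the terms $D^2/r^2$ and $\kappa D^2/(Kr^2)$, (b) gives $SD^2/(Kr^2)$, and (c) gives $\kappa D/r$.

If a construction has $n<1024$, its terms are $O(\kappa+S)$ and are already covered. If (b) is unavailable because $\sigma$ is too small, then $S=O(1)$ and (a) covers its term. Since $T$ is at least a constant times each term of $\CK$, the theorem follows. \qed

\section{Poisson Regression}\label{app:poisson}

We show that a small negative power of $\norm{x_k}$ is almost a supermartingale. The reason is that a step-size with a non-negligible chance of making progress has a comparable chance of overshooting by a large factor.

\begin{lemma}\label{lem:poisson}
Let $Z\sim\mathcal N(0,1)$ be independent of $Y\sim\mathrm{Poisson}(1)$, and let $U=(e^{RZ}-Y)Z$. There are $\alpha,c,\varrho_0>0$ such that
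\[
\E|1-\ell U|^{-\alpha}\le1+e^{-cR^2}\qquad\text{for all }R\ge\varrho_0\text{ and }\ell\ge0.
\]
\end{lemma}

\begin{proof}
We may assume $\ell>0$. Let $\chi(u)=|1-u|^{-1/2}-1$ on $(0,2)$ and $\chi=0$ elsewhere. Set
\[
\Lambda=\int_0^2\chi(u)u^{-3/2}\,du<\infty,\quad\alpha=\min\Big\{\frac12,\frac1{40\Lambda}\Big\},\quad M=1+2^{1/\alpha},\quad\gamma=\frac1{\log_2M}\le\frac12.
\]
By concavity of $q\mapsto q^{2\alpha}$,
\begin{equation}\label{eq:psi}
|1-u|^{-\alpha}-1\le2\alpha\chi(u)-\tfrac12\one_{\{u\ge M\}}\qquad(u\in\R).
\end{equation}
Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail. Below, $R$ exceeds a large universal constant.

Condition on $Y$. As a function of $Z$, the variable $U$ is positive on at most two intervals. On $Z>R^{-1}\log\max\{Y,1\}$, it increases from $0$ to $\infty$, with $d\log U/dZ\ge R$. If $Y\ge1$, it is also positive on $Z<0$, where $d\log U/d|Z|\ge1/|Z|$ and $U\le Y|Z|$. Let $Z_\pm(u)$ solve $\ell U=u$ on these intervals. A change of variables gives $\E[\chi(\ell U)\mid Y]=E_++E_-$, where $E_-=0$ if $Y=0$, and
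\[
E_+\le\frac1R\int_0^2\chi(u)\varphi(Z_+(u))\frac{du}u,\qquad
E_-\le\int_0^2\chi(u)|Z_-(u)|\varphi(Z_-(u))\frac{du}u.
\]
In particular $E_\pm\le\Lambda$. Inserting the factor $(\ell Y|Z_-(u)|/u)^{1/2}\ge1$ also gives $E_-\le\Lambda\sqrt{\ell Y}$. Since $\PP(Y>R^2)\le e^{2-R^2}$, it suffices to treat $Y\le R^2$.

Let $z=Z_+(M)$, so that $\PP(\ell U\ge M\mid Y)\ge\bar\Phi(z)$. For $u\in(0,2)$,
\begin{equation}\label{eq:window}
0\le z-Z_+(u)\le R^{-1}\log(M/u).
\end{equation}
If $z>1$, then $\ell\le2Me^{-Rz}$, whence
\begin{equation}\label{eq:left}
E_-\le\Lambda R\sqrt{2M}\,e^{-Rz/2}.
\end{equation}

\emph{Case $z\le\gamma R$.} By \eqref{eq:window},
\[
\varphi(Z_+(u))\le\varphi(z)e^{z(z-Z_+(u))}\le\varphi(z)(M/u)^\gamma\le3\varphi(z)u^{-1/2}.
\]
The Mills ratio bound $\varphi(z)\le(1+z)\bar\Phi(z)\le R\bar\Phi(z)$ gives $E_+\le3\Lambda\bar\Phi(z)$. We also have $E_-\le7\Lambda\bar\Phi(z)$. For $z\le1$ this follows from $\bar\Phi(1)\ge1/7$. For $1<z\le R/2$ it follows from \eqref{eq:left} and $\bar\Phi(z)\ge e^{-Rz/4}/(3R)$. The conditional expectation of the right-hand side of \eqref{eq:psi} at $u=\ell U$ is thus at most $(20\alpha\Lambda-\frac12)\bar\Phi(z)\le0$.

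\emph{Case $z>\gamma R$.} Now \eqref{eq:left} gives $E_-\le e^{-\Omega(R^2)}$. The part of $E_+$ with $Z_+(u)\ge\gamma R/2$ is at most $2\Lambda\varphi(\gamma R/2)$. On the other part, \eqref{eq:window} forces $u\le u_0:=Me^{-\gamma R^2/2}$, and the contribution is at most $\Lambda\sqrt{u_0}$. Both are $e^{-\Omega(R^2)}$, and \eqref{eq:psi} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
(i) Condition on $\mathcal F_{k-1}$ and $\lambda_k$, and suppose $R=\norm{x_k}>\varrho$. The variable $Z=\inner{A_k}{x_k}/R$ is standard normal, and
\[
\norm{x_{k+1}}\ge\frac{|\inner{x_{k+1}}{x_k}|}R=R\,\Big|1-\frac{\lambda_k}R(e^{RZ}-Y_k)Z\Big|.
\]
Let $\nu$ be the first $k$ with $\norm{x_k}\le\varrho$, and let $V_k=(\varrho/\norm{x_{\min(k,\nu)}})^\alpha$. Before time $\nu$ we have $V_k\le1$, so Lemma~\ref{lem:poisson} gives $\E V_{k+1}\le\E V_k+e^{-c\varrho^2}$. Since $V_T\ge1$ on $\{\nu\le T\}$, the claim follows.

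(ii) Let $b^2=C(d+\log D)$ with $C\ge6$, and consider \eqref{eq:poisson} conditioned on $\norm A\le b$. Its minimizer is still $0$, because $\nabla f_\xi(0)=(1-Y)A$, and we may take $\sigma^2=d$. By isotropy and $\E[\norm A^2\one_{\{\norm A>b\}}]\le d(d+2)/b^2\le d/2$, the conditional mean of $AA^\top$ is at least $I_d/2$. The Hessian of $f_\xi$ is $e^{\inner Ax}AA^\top$. So Assumption~\ref{ass:local} holds with $r=1/b$, $L=eb^2$ and $\mu=1/(2e)$.

Theorem~\ref{thm:upper} with $\varepsilon=\mu r^2/4$ gives a point of $\mathbb B(0,r)$, with probability at least $3/4$, within $T=O(db^4D^2)$ queries. We can couple $T$ conditioned samples with $T$ original ones so that they differ with probability at most $T\,\PP(\norm A>b)\le T2^{d/2}e^{-b^2/4}$. This is at most $1/12$ for a large universal $C$.
\end{proof}

\end{document}
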